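# A short proof of the optimal rate of convergence in the Weibull model

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a distribution function whose inverse cumulative hazard is $t^\theta\ell(t)$, with $\theta>0$ and $\ell$ slowly varying. Mercadier and Soulier found the minimax rate for estimating $\theta$, with its exact constant, and showed that kernel estimators attain it. We give an elementary proof of both halves of this result, in the form of finite-sample inequalities. The lower bound rests on the monotonicity of $te^{-t}$ on $[1,\infty)$. The upper bound rests on the mean and variance of a single exponential order statistic, and needs no smoothness of the kernel. We also make two necessary corrections to the statements of the original preprint.

**Keywords:** Weibull tail index; Minimax risk; Kernel-type estimators; Exponential order statistics.

**MSC2020 Subject Classification:** primary 62G32; secondary 62G20, 62C20.

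## 1 Introduction

Let $T_1,\dots,T_n$ be independent standard exponential random variables, and suppose that one observes
$$X_i=h(T_i),\qquad h(t)=t^\theta\ell(t),$$
where $h$ is nondecreasing and $\ell$ is slowly varying at infinity. Equivalently, the $X_i$ are independent with quantile function $u\mapsto h(-\log(1-u))$. The number $\theta>0$ is the Weibull tail index.

Mercadier and Soulier [2011], cited below as [MS], studied the estimation of $\theta$ when $|t\ell'(t)/\ell(t)|$ is bounded by a known function $b$ decreasing to zero. Their main result identifies the optimal error as $b(\log n)$, asymptotically and with constant one. It consists of a minimax lower bound (their Theorem 2.1) and a matching upper bound for kernel estimators (their Theorem 3.1).

Their proof is the only one we know. For the lower bound, it expands a Kullback–Leibler divergence into three terms, checks that the leading contributions cancel, and applies Pinsker's inequality. For the upper bound, it follows Csörgő et al. [1985] and quotes four theorems on the uniform quantile process, including a weighted approximation by Brownian bridges. The sample maximum and a random bias term are treated separately.

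This note removes all these steps. For the lower bound, we observe that the likelihood ratio is bounded below pointwise. For the upper bound, we observe that the estimator is a Lipschitz function, in a weighted $L^1$ norm, of the exponential order statistics. Expectation commutes with the integral defining this norm, so the order statistics can be handled one at a time. Apart from basic calculus and the inequalities of Markov and Jensen, we use only Rényi's representation.

Several ingredients are borrowed. The two-point method is Le Cam's. For its use in tail estimation and related lower bounds, see Hall and Welsh [1984], Drees [1998] and, in finite samples, Novak [2014]. Our two test distributions are those of [MS], modified near the origin, and our deterministic bias term is also theirs. Rényi's representation is a standard tool in this field. Gardes and Girard [2008] combine it with a limit theorem for $L$-statistics to prove asymptotic normality of Weibull tail estimators, for a fixed distribution under a second order condition. Boucheron and Thomas [2015] combine it with concentration inequalities to obtain finite-sample bounds for the Hill estimator.

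Sections 2 and 3 state the two bounds. They depart from the wording of [MS] at two points. Monotonicity of $h$ is required only for the true $\theta$, and the upper bound carries a factor $1+o(1)$. Both agree with what the proofs in [MS] actually do, and Section 4 shows that the statements are false otherwise. Section 5 contains the proofs. The additional result of [MS] on a data-driven threshold is not considered here.

## 2 Lower bound

Fix $0<\theta_1<\theta_2$ and a positive nonincreasing function $b$ on $(1,\infty)$ which tends to zero at infinity. Let $\mathcal P(b)$ be the set of pairs $(\theta,\ell)$ such that $\theta\in(\theta_1,\theta_2)$, $\ell$ is locally bounded on $[0,\infty)$, $t\mapsto t^\theta\ell(t)$ is nondecreasing, and
$$\ell(t)=\exp\int_1^t\frac{\eta(y)}{y}\,dy\quad(t>0),\qquad |\eta|\le b\ \text{ on }(1,\infty).\tag{1}$$
The minimax risk is
$$R_n=\inf_{\tilde\theta_n}\ \sup_{(\theta,\ell)\in\mathcal P(b)}\mathbb E_{\theta,\ell}|\tilde\theta_n-\theta|,$$
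where $\tilde\theta_n$ ranges over all estimators based on $X_1,\dots,X_n$.

**Theorem 2.1.** *Let $n\ge3$ and $\delta=b(\log n)$. If $\theta_1<\theta_0-\delta<\theta_0+\delta<\theta_2$, then*
$$R_n\ge\delta\,\frac{\theta_0-\delta}{\theta_0+\delta}.\tag{2}$$
*In particular, $\liminf_{n\to\infty}R_n/b(\log n)\ge1$.*

## 3 Kernel estimates of the Weibull tail index

Let $K$ be a bounded, nonnegative, nonincreasing function on $[0,\infty)$ which vanishes on $(1,\infty)$ and has positive integral. Let
$$\mu(dv)=d\{vK(v)\}=K(v)\,dv+v\,dK(v)$$
be the associated signed Stieltjes measure on $(0,1]$. It includes any jump of $K$ at $1$, so its total mass is zero.

Write $X_{(1)}\ge\dots\ge X_{(n)}$ for the observations in decreasing order, and put $m(u)=\lfloor nu\rfloor+1$. Thus $X_{(m(u))}$ is the empirical quantile of order $1-u$. For $\lambda\in(0,1)$, the estimator of [MS] is
$$\hat\theta_n=\frac1g\int\log X_{(m(\lambda v))}\,\mu(dv),\qquad g=\int_0^1\frac{K(v)}{t_v}\,dv,\qquad t_v=-\log(\lambda v).\tag{3}$$
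Its bias term is
$$\beta=\frac1g\int_0^1\eta(t_v)\,\frac{K(v)}{t_v}\,dv .$$
This is a weighted average of values of $\eta$ on $[-\log\lambda,\infty)$. Hence, for $\lambda<1/e$,
$$|\beta|\le b(-\log\lambda).\tag{4}$$

**Theorem 3.1.** *There is a constant $C$, depending only on $K$, $\theta_2$ and $b(2)$, such that for all $n\geq1$, $\lambda\le e^{-4}$ and $(\theta,\ell)\in\mathcal P(b)$,*
$$\mathbb E_{\theta,\ell}\big[\theta_2\wedge|\hat\theta_n-\theta-\beta|\big]\le\frac{C}{\sqrt{n\lambda}}.\tag{5}$$
*Consequently, if $\lambda=\lambda_n$ satisfies*
$$\lambda\to0,\qquad\frac{b(-\log\lambda)}{b(\log n)}\to1,\qquad b(\log n)\sqrt{n\lambda}\to\infty,\tag{6}$$
*then there is a deterministic sequence $\epsilon_n\to0$ such that*
$$\inf_{(\theta,\ell)\in\mathcal P(b)}\mathbb P_{\theta,\ell}\big(|\hat\theta_n-\theta|\le(1+\epsilon_n)\,b(\log n)\big)\to1.\tag{7}$$

The two theorems together give the exact rate.

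**Corollary 3.2.** *If some sequence $\lambda$ satisfies (6), then $R_n\sim b(\log n)$. The projection of $\hat\theta_n$ onto $[\theta_1,\theta_2]$ is then asymptotically minimax.*

*Remark 1.* Condition (6) is that of [MS]. Their assumption that $vK'(v)$ is bounded is not needed.

*Remark 2.* For right-continuous $K$, [MS] also write the integral against $\mu$ in (3) as
$$\sum_{1\le j\le n\lambda}\frac{j}{n\lambda}K\Big(\frac j{n\lambda}\Big)\log\frac{X_{(j)}}{X_{(j+1)}}.$$
By summation by parts, this corresponds to the convention $m(u)=\lceil nu\rceil$. Our proofs apply unchanged to either convention.

*Example 1.* If $b$ is regularly varying, then (6) holds with $n\lambda=b(\log n)^{-3}$, because $-\log\lambda=\log n+O(\log\log n)$. Thus $R_n\sim(\log n)^\rho$ for $b(t)=t^\rho$ with $\rho<0$, and $R_n\sim1/\log\log n$ for $b(t)=1/\log t$.

## 4 Sharpness of the statements

Theorem 3.1 of [MS] is printed with $\epsilon_n=0$, although its proof bounds the error by $b(-\log\lambda)+o_P(b(\log n))$. The printed conclusion does hold uniformly over $|\eta|\le\gamma b$ for every fixed $\gamma<1$, by (7) applied to $\gamma b$. It can fail on the boundary of the class.

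**Proposition 4.1.** *Let $b(t)=1/t$, $\eta(t)=t^{-1}\mathbf 1_{\{t>1\}}$ and $n\lambda=(\log n)^4$. Then (6) holds, but for every $\theta\in(\theta_1,\theta_2)$ and every kernel $K$ as above,*
$$\mathbb P_{\theta,\ell}\big(|\hat\theta_n-\theta|\le b(\log n)\big)\to0.$$

Next, the definition of the class in [MS] asks that $t^\theta\ell(t)$ be nondecreasing for all $\theta>0$. Taken literally, this means that $\ell$ is nondecreasing, which excludes one of their own two test distributions. Theorem 3.1 covers this smaller class, but the minimax constant changes.

**Proposition 4.2.** *If some sequence $\lambda$ satisfies (6), then the minimax risk over the pairs in $\mathcal P(b)$ with $\ell$ nondecreasing is asymptotic to $b(\log n)/2$.*

## 5 Proofs

Let $T_{(1)}\ge\dots\ge T_{(n)}$ be the ordered exponential variables, so that $X_{(m)}=h(T_{(m)})$. The representation of Rényi [1953], a consequence of the lack of memory property, states that $T_{(m)}$ has the law of $\sum_{i=m}^nT_i/i$. We need one consequence of it.

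**Lemma 5.1.** *If $u\in(0,1)$, $m\in\{1,\dots,n\}$ and $nu\le m\le nu+1$, then*
$$\mathbb E|T_{(m)}+\log u|\le\frac2{\sqrt{nu}}.$$

*Proof.* Put $x=nu$. Comparing $\sum_{i=m}^n1/i$ with an integral, and using $\log(1+y)\le\sqrt y$, we get
$$0\le\mathbb ET_{(m)}-\log\frac nm\le\frac1m\le\frac1{\sqrt x},\qquad 0\le-\log u-\log\frac nm=\log\frac mx\le\frac1{\sqrt x}.$$
Hence $|\mathbb ET_{(m)}+\log u|\le1/\sqrt x$. Also $\operatorname{var}T_{(m)}=\sum_{i=m}^ni^{-2}\le2/m\le2/x$. Therefore $\mathbb E(T_{(m)}+\log u)^2\le3/x$. $\square$

### 5.1 Proof of Theorem 2.1

Put $r=\log n>1$ and $x_0=r^{\theta_0}$. For $|\theta-\theta_0|\le\delta$, define
$$h_\theta(t)=\begin{cases}t^{\theta_2},&0\le t\le1,\\ t^{\theta_0},&1\le t\le r,\\ x_0\,(t/r)^\theta,&t\ge r.\end{cases}$$
The function $\ell_\theta(t)=t^{-\theta}h_\theta(t)$ is bounded. It has the form (1), with $\eta$ equal to $\theta_2-\theta$, $\theta_0-\theta$ and $0$ on the three intervals. Since $b\ge\delta$ on $(1,r]$, we have $(\theta,\ell_\theta)\in\mathcal P(b)$.

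Let $f_\theta$ be the density of $h_\theta(T_1)$. On $(0,x_0)$ it does not depend on $\theta$. For $x>x_0$, the survival function is $e^{-t}$ with $t=r(x/x_0)^{1/\theta}$, so
$$\theta\,x\,f_\theta(x)=te^{-t}.$$
As $\theta$ increases, $t$ decreases and stays above $1$, so the right side increases. For two values $\theta_-<\theta_+$, it follows that $f_{\theta_+}\ge af_{\theta_-}$ on $(x_0,\infty)$, where $a=\theta_-/\theta_+$.

The likelihood ratio of the sample is therefore at least $a^N$, where $N$ is the number of observations above $x_0$. Write $\mathbb E_\pm$ for the two expectations, and note that $\mathbb E_-N=ne^{-r}=1$. For any estimator $\tilde\theta_n$, the triangle inequality and Jensen's inequality give
$$\begin{aligned}\mathbb E_-|\tilde\theta_n-\theta_-|+\mathbb E_+|\tilde\theta_n-\theta_+|&\ge\mathbb E_-\big[a^N\big(|\tilde\theta_n-\theta_-|+|\tilde\theta_n-\theta_+|\big)\big]\\&\ge(\theta_+-\theta_-)\,\mathbb E_-a^N\ \ge\ (\theta_+-\theta_-)\,a.\end{aligned}\tag{8}$$
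Taking $\theta_\pm=\theta_0\pm\delta$ proves (2). The limit follows by fixing $\theta_0\in(\theta_1,\theta_2)$, since $\delta\to0$. $\square$

### 5.2 Proof of Theorem 3.1

Put $s=-\log\lambda\ge4$, $\kappa=K(0)$ and $c=\int_0^1K(v)(1-\log v)^{-1}dv>0$. Since $t_v=s-\log v\le s(1-\log v)$, and since $|dK|$ has mass at most $\kappa$,
$$g\ge\frac cs,\qquad\int\frac{|\mu|(dv)}{\sqrt v}\le\int_0^1\frac{K(v)}{\sqrt v}\,dv+\int\sqrt v\,|dK|(v)\le3\kappa.\tag{9}$$
The function $G=\log h$ is a primitive of $G'(t)=(\theta+\eta(t))/t$. It is therefore Lipschitz on $[s/2,\infty)$ with constant $2M/s$, where $M=\theta_2+b(2)$.

With $\tau_v=T_{(m(\lambda v))}$, we have
$$\hat\theta_n=\frac1g\int G(\tau_v)\,\mu(dv),\qquad\theta+\beta=\frac1g\int G(t_v)\,\mu(dv).\tag{10}$$
The first identity is (3). For the second, recall that $\mu$ has mass zero and that $\mu((0,w])=wK(w)$ for almost every $w$. Fubini's theorem, which applies by (9), gives
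$$\int\{G(t_v)-G(s)\}\,\mu(dv)=\int\!\!\int_v^1G'(t_w)\,\frac{dw}w\,\mu(dv)=\int_0^1G'(t_w)K(w)\,dw=(\theta+\beta)g.$$

On the event $A=\{\tau_1\ge s/2\}$, all the $\tau_v$ and $t_v$ lie in $[s/2,\infty)$. Subtracting the identities (10), we obtain on $A$
$$|\hat\theta_n-\theta-\beta|\le\frac{2M}c\int|\tau_v-t_v|\,|\mu|(dv).$$
Lemma 5.1 says that $\mathbb E|\tau_v-t_v|\le2/\sqrt{n\lambda v}$. By (9), the right side thus has expectation at most $12M\kappa/(c\sqrt{n\lambda})$. The same lemma and Markov's inequality give
$$\mathbb P(A^c)\le\mathbb P(|\tau_1-t_1|>2)\le1/\sqrt{n\lambda}.$$
This proves (5) with $C=\theta_2+12M\kappa/c$.

Now assume (6) and put $\omega_n=b(\log n)\sqrt{n\lambda}$. For large $n$, (5) and Markov's inequality yield
$$\mathbb P_{\theta,\ell}\big(|\hat\theta_n-\theta-\beta|>\omega_n^{-1/2}\,b(\log n)\big)\le C\omega_n^{-1/2}.$$
In view of (4), this proves (7) with $1+\epsilon_n=b(-\log\lambda)/b(\log n)+\omega_n^{-1/2}$. $\square$

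### 5.3 Proof of Corollary 3.2

The error of the projected estimator is at most
$$\theta_2\wedge|\hat\theta_n-\theta|\le|\beta|+\big(\theta_2\wedge|\hat\theta_n-\theta-\beta|\big).$$
By (4), (5) and (6), its maximal risk is at most $b(-\log\lambda)+C/\sqrt{n\lambda}\sim b(\log n)$. Theorem 2.1 gives the matching lower bound. $\square$

### 5.4 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Here $s=-\log\lambda=\log n-4\log\log n$ and $b(\log n)\sqrt{n\lambda}=\log n$, so (6) holds. By (9),
$$0\le\frac1s-\beta=\frac1g\int_0^1\frac{K(v)\log(1/v)}{s\,t_v^2}\,dv\le\frac{\kappa}{cs^2}.$$
By (5), $\hat\theta_n-\theta-\beta=O_P((\log n)^{-2})$. Hence
$$\hat\theta_n-\theta-b(\log n)=\frac1s-\frac1{\log n}+O_P\big((\log n)^{-2}\big)=\frac{4\log\log n+O_P(1)}{(\log n)^2}.$$
This is positive with probability tending to one. $\square$

*Proof of Proposition 4.2.* In Section 5.1, $\ell_\theta$ is nondecreasing whenever $\theta\le\theta_0$. Applying (8) with $\theta_-=\theta_0-\delta$ and $\theta_+=\theta_0$ gives the lower bound $(1-\delta/\theta_0)\,\delta/2$.

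Conversely, if $\ell$ is nondecreasing then $\eta\ge0$ almost everywhere, so $0\le\beta\le b(-\log\lambda)$. As in Section 5.3, the projection of $\hat\theta_n-b(-\log\lambda)/2$ onto $[\theta_1,\theta_2]$ has risk at most $b(-\log\lambda)/2+C/\sqrt{n\lambda}\sim b(\log n)/2$. $\square$
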